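\documentclass[11pt,draftcls,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\usepackage[margin=2cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\beq}{\begin{equation}}
\newcommand{\eeq}{\end{equation}}
\newcommand{\dfz}{\triangleq}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\Eup}{\overline{\mathsf{E}}}
\newcommand{\Elo}{\underline{\mathsf{E}}}

\title{Learning with Non-Convex Agents Under Communication Constraints: A Partition Law for Every Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work examines how fast a network can learn with a given budget of bits when only the aggregate cost is strongly convex. Carpentiero, Matta, and Sayed showed that, in this setting, compression slows down their ACTC (Adapt-Compress-Then-Combine) strategy but does not prevent it from learning. We determine how much slowdown is unavoidable for {\em any} strategy. The answer covers every topology, every allocation of average rates to two-way links, and every vector of Perron weights.

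Let $p(S)$ be the weight of a set of agents, $r(S)$ the rate across its boundary, and $\kappa$ the condition number. First, we prove that in high dimension the optimal time constant is
\[
\frac{1}{\min_S r(S)}+\sqrt{\kappa}\,\max_{\mathcal P}\Big(\sum_{S\in\mathcal P}\frac{p(S)^2}{r(S)^4}\Big)^{1/4},
\]
where $\mathcal P$ ranges over families of disjoint sets of weight at most $1/2$. The formula holds up to a factor that is subpolynomial in $\kappa$ and polylogarithmic in the number $N$ of agents. Second, we prove that when the local costs are convex the sum is replaced by its largest term. Single cuts therefore govern convex agents, whereas partitions govern non-convex ones, and the two laws can differ by a factor $N^{1/4}$. Third, we solve the joint design of topology and rates to the same accuracy: with non-convex agents, the part of the budget that grows with $\kappa$ should follow the $2/5$-th power of the Perron weights. The converse places no restriction on the messages, the local computations, or the number of rounds.
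\end{abstract}

\section{Introduction}
\IEEEPARstart{C}{ooperation} allows a network to solve learning problems that none of its agents could solve alone. An agent whose cost is singular, or even non-convex, can still take part, provided that a weighted sum of all the costs is strongly convex~\cite{Sayed}. Carpentiero, Matta, and Sayed~\cite{ACTC} proved that this property survives data compression. Their ACTC strategy approaches the global minimizer at a geometric rate, however coarse the quantizers are. Drawing an analogy with coding theory, they conclude that a limited bit-rate is paid for in speed. They leave open how topology and bit-rates should be designed together.

The analogy lacks a converse. It is not known how much of the slowdown is unavoidable, or whether admitting non-convex agents costs any bits. The purpose of this work is to answer both questions.

\subsection{Limits of Compressed Optimization}
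Later studies of compressed diffusion refined the steady-state error~\cite{Regression} and reduced it through error feedback~\cite{DEF}. They analyze particular recursions. The lower bounds available for families of algorithms fall into two groups.

The first group counts bits for arbitrary protocols. It starts with~\cite{TsitsiklisLuo} and includes~\cite{Korhonen,VWW,Ghadiri}. These bounds capture the dimension, the accuracy, and the number of agents. They do not give the polynomial dependence on the condition number that sets the speed of iterative methods in high dimension.

The second group captures the condition number, but restricts the algorithm. Round complexities were found in~\cite{Arjevani,Scaman}. For strongly convex local costs, He, Huang, and Yuan~\cite{He} showed that independent unbiased compressors save a factor of order $\sqrt{\min\{N,\kappa\}}$, and that linear-spanning methods with worst-case compressors save no more. For strongly convex sums of non-convex terms, $N^{3/4}\sqrt\kappa$ is the known scaling of the number of gradient evaluations~\cite{KatyushaX,ZhouGu}. It is also the scaling of the number of vectors exchanged with a server under a similarity condition~\cite{Lin}. Our exponent $1/4$ agrees with these results, which count oracle calls or whole vectors and involve no topology. Tyurin~\cite{Tyurin} recently obtained graph-dependent bounds under bandwidth limits. His task is to find stationary points of stochastic non-convex problems, and his model counts transmitted coordinates. Lower bounds for linear systems in the matrix-vector model appear in~\cite{Braverman,Derezinski}, and we follow~\cite{Braverman} in using Wishart matrices.

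\subsection{Main Contributions}
\noindent{\em --- A partition law.} We characterize the best convergence exponent on every network (Theorems~\ref{th:converse} and~\ref{th:achieve}). With convex agents it is set by the worst cut. With non-convex agents, disjoint bottlenecks add up in the $\ell_4$ sense.

\vspace*{5pt}
\noindent{\em --- A converse for arbitrary strategies.} We follow the posterior mean of the minimizer along the exchange of bits. Whatever the agents transmit, its error lies in the flat directions of the cost, and we turn this fact into a count of bits (Theorem~\ref{th:broadcast}). The proof borrows the idea of pinning from~\cite{Montanari,RaghavendraTan}. Its resolvent identity was suggested by conditional freeness~\cite{BLS}.

\vspace*{5pt}
\noindent{\em --- A matching strategy.} We give one strategy that serves both classes of costs and queries each cluster only as often as its boundary allows. It combines accelerated proximal steps~\cite{Guler,Catalyst}, nested gradient differences~\cite{SNVRG}, and R\"acke's reduction from graphs to trees~\cite{Racke,AndersenFeige}.

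\vspace*{5pt}
\noindent{\em --- Scope.} The two bounds differ by a factor $\kappa^{o(1)}\,\mathrm{polylog}\,N$. The converse is asymptotic in the dimension. It also covers one-way links and hard limits on each iteration. The strategy works in every dimension, but it uses two-way links, exact gradients, and budgets that hold on average over the run. We count bits, and make no claim about latency or steady-state noise.

\vspace*{10pt}
{\bf Notation}. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm. The Frobenius norm and inner product are $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$. Inequalities between symmetric matrices refer to the semidefinite order, and a scalar added to a matrix multiplies the identity. The letters $c$ and $C$ denote positive universal constants, which may change from line to line. The symbols $O(\cdot)$, $o(\cdot)$, and $o_P(\cdot)$ (in probability) refer to the limit $M\to\infty$ with all other parameters fixed. We write $a\asymp b$ when $c\,b\le a\le C\,b$.

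\section{Background}
There are $N\ge2$ agents. Agent $k$ knows a cost $J_k:\mathbb R^M\to\mathbb R$ and has a weight $p_k>0$, with $\sum_kp_k=1$. In~\cite{ACTC}, $p$ is the Perron vector of the combination matrix, scaled by the step-sizes. Every agent must estimate the minimizer $w^\star$ of
\beq
J(w)=\sum_{k=1}^Np_kJ_k(w).
\eeq

\begin{assumption}[Smoothness]\label{as:smooth}
Each $J_k$ is twice differentiable, with $\|\nabla^2J_k(w)\|\le\eta$ for all $w$ and $\|\nabla J_k(0)\|\le\eta$.\hfill$\square$
\end{assumption}
\begin{assumption}[Global Strong Convexity]\label{as:global}
For all $w$ we have $\nabla^2J(w)\ge\nu$, with $\kappa\dfz\eta/\nu\ge16$. Moreover, $\|w^\star\|\le1$.\hfill$\square$
\end{assumption}

These are the conditions used in~\cite{ACTC}, with a common smoothness constant and two normalizations that fix the scale. We call the problems that satisfy them the {\em global class}. The {\em convex class} consists of those in which every $J_k$ is also convex. Exact gradients are a special case of the noise model in~\cite{ACTC}, so a converse for them limits every guarantee in that model.

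\subsection{Strategies and Learning Exponent}
The agents are the vertices of a connected graph. Link $e$ has a rate $r_e>0$, in bits per coordinate and per iteration, shared by its two directions.

\begin{definition}[Strategy]
A strategy runs for finitely many rounds and may use shared randomness. In each round, each agent sends a word on each of its links. The word is an arbitrary measurable function of the agent's cost, the words it has received, and the shared randomness. It belongs to a prefix-free code, possibly reduced to the empty word, that is determined by the shared randomness and the past traffic on that link. At the end, agent $k$ outputs an estimate $w_k$.

The strategy has {\em budget} $i$ if, for every problem in the class, link $e$ carries at most $M\,i\,r_e$ bits in expectation.\hfill$\square$
\end{definition}

For example, $i$ iterations of ACTC with a fixed-length quantizer, over a directed or undirected graph, form such a strategy. Let $\mathsf{MSD}_M(i)$ be the infimum, over strategies with budget $i$, of the worst value of $\max_k\E\|w_k-w^\star\|^2$ in the class. The upper and lower {\em learning exponents} are:
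\beq
\Eup\dfz\limsup_{i\to\infty}\limsup_{M\to\infty}\frac1i\ln\frac1{\mathsf{MSD}_M(i)},\qquad
\Elo\dfz\liminf_{i\to\infty}\liminf_{M\to\infty}\frac1i\ln\frac1{\mathsf{MSD}_M(i)}.
\eeq
The order of the limits matters. In a fixed dimension, agents with quadratic costs could eventually exchange their Hessians.

\subsection{Network Indices}
For a nonempty proper set $S$ of agents, let $p(S)=\sum_{k\in S}p_k$, and let $r(S)$ be the total rate of the links between $S$ and its complement. Let $r_{\min}=\min_Sr(S)$. A set is {\em light} if $p(S)\le1/2$. We introduce:
\beq
\Gamma_\infty\dfz\max_{S\ \mathrm{light}}\frac{\sqrt{p(S)}}{r(S)},\qquad
\Gamma_4\dfz\max_{\mathcal P}\Big(\sum_{S\in\mathcal P}\frac{p(S)^2}{r(S)^4}\Big)^{1/4},
\eeq
where $\mathcal P$ ranges over families of disjoint light sets. The two time constants of interest are:
\beq
\Theta_{\rm cvx}\dfz\frac1{r_{\min}}+\sqrt\kappa\,\Gamma_\infty,\qquad
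\Theta_{\rm glob}\dfz\frac1{r_{\min}}+\sqrt\kappa\,\Gamma_4.
\eeq

\section{Converse Analysis}
We first study $n\ge2$ players who use a {\em broadcast protocol}. Bits are written one at a time on a public board, and the content of the board determines the next speaker. Each player will later stand for a cluster of agents.

\subsection{A Hard Regression Problem}
Fix $\alpha\in\{1,n\}$ and $0<\gamma\le10^{-5}$. Put $\theta=\alpha/n$, $m=\lceil\theta M\rceil$, and $q=1-\gamma$. Player $k$ holds an $m\times M$ matrix $G_k$. All entries of these matrices are independent $\mathcal N(0,1/M)$. Let $X_k$ be $G_k^\top G_k$ with its eigenvalues clipped at $5$, and let $X=\sum_kX_k$. For $z\in[1/2,q]$ and a set $S$ of players, define:
\begin{align}
s(z)&\dfz\alpha+1-\sqrt\alpha\,(z+1/z),\qquad \phi(z)\dfz\theta\,(1-z/\sqrt\alpha),\\
K_S(z)&\dfz\sum_{k\in S}X_k+(n-|S|)\,\phi(z)-s(z).
\end{align}
An omitted argument means $z=q$. For a single player, $K_k=X_k+(1-q/\sqrt\alpha)(\sqrt\alpha/q-\theta)$, so both $K_k$ and its inverse are bounded. The players must solve $Hx=h$, where $H\dfz X-s$ and $h$ is a fixed vector with
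\beq
\|h\|^2=\frac{(1-q^2)(\sqrt\alpha-q)^2}{2q^2}\le\alpha .
\eeq

Let $\mathcal A$ be the event that the following conditions hold within a tolerance $\epsilon_M$.
\begin{itemize}
\item[A1)] The spectrum of $\sum_kG_k^\top G_k$ lies in $\mathcal I\dfz[(\sqrt\alpha-1)^2,(\sqrt\alpha+1)^2]$, and $\|\sum_{k\in S}G_k^\top G_k\|\le(1+\sqrt{\theta|S|})^2$ for all $S$.
\item[A2)] $\frac1M\Tr[X_k(X-s(z))^{-1}]=\theta-\phi(z)$ for all $k$ and $z$.
\item[A3)] $\|H^{-1}h\|^2=1/2$.
\end{itemize}
By Appendix~\ref{app:background}, we can choose $\epsilon_M\to0$ with $\Prob[\mathcal A^c]\le\epsilon_M^2$. For large $M$, on $\mathcal A$ no clipping occurs, and:
\beq
\tfrac12\sqrt\alpha\,\gamma^2\le H\le5\sqrt\alpha,\qquad K_S\le5\sqrt\alpha.
\label{eq:Hbounds}
\eeq
We set $R(z)=(X-s(z))^{-1}$ on $\mathcal A$ and $R(z)=0$ elsewhere. The target is $x\dfz Rh$, and $\|x\|\le1$. For both values of $\alpha$ we also have:
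\beq
(n-1)\theta-s\ge2\sqrt\alpha-1-\theta\ge\tfrac12\sqrt\alpha.
\label{eq:stiff}
\eeq

\subsection{Posterior Error Dynamics}
Consider a deterministic protocol with at most $B=O(M)$ bits. The inputs that produce a given transcript $\Pi$ form a product set. The matrices $G_k$ are therefore independent under the posterior law $\Prob_\Pi$. We call $\Pi$ {\em regular} if:
\begin{itemize}
\item[R1)] $\ln(1/\Prob[\Pi])\le B+2M$ and $\Prob_\Pi[\mathcal A^c]\le\epsilon_M$;
\item[R2)] $\E_\Pi|u^\top(F-\E_\Pi F)v|\le M^{-1/8}$ for all $k$, all $F\in\{X_k,K_k^{-1}\}$, and all unit vectors $u,v$.
\end{itemize}
The first lemma shows that regularity costs almost nothing.

\begin{lemma}[Regular Transcripts]\label{lem:regular}
Each bit of the protocol can be followed by extra bits from the same player, at most $\sqrt M$ over the whole run, so that the following holds. Call {\em turn} an original bit together with its extra bits. With probability $1-o(1)$, the transcript is regular at the start and after every turn.
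\end{lemma}
\begin{IEEEproof}See Appendix~\ref{app:regular}.\end{IEEEproof}

The second lemma states that, along a direction they cannot predict, the players outside $S$ act as scalars. Here and below, $o(1)$ terms are uniform over regular transcripts.

\begin{lemma}[Resolvent Identity]\label{lem:cavity}
Let $\Pi$ be regular. Let $a$ and $v$ be vector functions of $\{G_k\}_{k\in S}$ with norms $O(1)$, and assume $\|\E_\Pi aa^\top\|=o(1)$. Then, for every $z\in[1/2,q]$:
\beq
\boxed{\E_\Pi\big|a^\top\big(K_S(z)R(z)-I\big)v\big|=o(1)}
\eeq
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{app:cavity}.\end{IEEEproof}

The third lemma describes the posterior error. It is spread over many directions, a coalition knows only a small part of it, and $H$ is nearly flat along it.

\begin{lemma}[Flatness of the Error]\label{lem:flat}
Let $\Pi$ be regular. Put $e=x-\E_\Pi x$, $V=\E_\Pi\|e\|^2$, and $\xi_S=\E_\Pi[e\,|\,\{G_k\}_{k\in S}]$. Then $\|\E_\Pi ee^\top\|=o(1)$ and, for $|S|\le2n/3$:
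\beq
\boxed{\E_\Pi\|\xi_S\|^2\le6\gamma V+o(1),\qquad \E_\Pi\,e^\top He\le60\sqrt\alpha\,\gamma V+o(1)}
\label{eq:flat}
\eeq
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{app:flat}.\end{IEEEproof}

We halt the augmented protocol after its first irregular turn. Let $\mathcal F_t$ be generated by the first $t$ turns, for $0\le t\le B$, where turns after the end are empty. Let $k_t$ be the speaker of turn $t$, and define:
\beq
\hat x_t=\E[x|\mathcal F_t],\quad d_t=\hat x_t-\hat x_{t-1},\quad e_t=x-\hat x_t,\quad V_t=\E[\|e_t\|^2|\mathcal F_t],\quad y_t=\frac{q^2}2-\sum_{t'\le t}\|d_{t'}\|^2.
\eeq
A {\em selection} is a predictable sequence $\sigma_t\in\{0,1\}$, and we write $D_t^\sigma=\sum_{t'\le t}\sigma_{t'}d_{t'}$.

\begin{lemma}[Geometry of the Increments]\label{lem:geometry}
Let $\sigma,\sigma'$ be selections, $k$ a player, and $\tau$ a stopping time. Then:
\begin{align}
&\max_t\Big|\langle D^\sigma_t,D^{\sigma'}_t\rangle-\sum_{t'\le t}\sigma_{t'}\sigma'_{t'}\|d_{t'}\|^2\Big|=o_P(1),\label{eq:orth}\\
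&\sum_{t:\,k_t\ne k}|d_t^\top(X_k-\theta)d_t|=o_P(1),\label{eq:diag}\\
&(D_B^\sigma)^\top(X_k-\theta)D_B^\sigma=o_P(1)\quad\text{if $\sigma$ selects no turn of player $k$},\label{eq:fresh}\\
&V_\tau=y_\tau+o_P(1),\qquad e_\tau^\top He_\tau\le60\sqrt\alpha\,\gamma\,y_\tau+o_P(1).\label{eq:stop}
\end{align}
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{app:geometry}.\end{IEEEproof}

These properties explain where the bits go. By \eqref{eq:stiff} and \eqref{eq:diag}, each increment points in a stiff direction of $H$. By \eqref{eq:stop}, their sum is flat once it has removed a fraction $C\gamma$ of the error. The stiffness must therefore cancel through correlations between the increments and the private matrices. Each such cancellation reveals of order $nM$ bits.

\begin{theorem}[Broadcast Converse]\label{th:broadcast}
Fix $\epsilon\le10^{-4}$ and $\beta>0$. Suppose that, for infinitely many $M$, a randomized broadcast protocol writes $\mathsf L$ bits and gives player $1$ an estimate $w$, with $\E[1_{\mathcal A}\mathsf L]\le\beta M$ and $\E[1_{\mathcal A}\|w-x\|^2]\le\epsilon$. Then:
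\beq
\boxed{\beta\ge c\,\frac n\gamma\,\ln\frac1\epsilon}
\eeq
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:broadcast}.\end{IEEEproof}

Assigning the players to disjoint clusters gives the converse for networks.

\begin{theorem}[Network Converse]\label{th:converse}
For every network and every $p$:
\beq
\boxed{\Eup_{\rm glob}\le\frac{C\sqrt{\ln(N\kappa)}}{\Theta_{\rm glob}},\qquad \Eup_{\rm cvx}\le\frac C{\Theta_{\rm cvx}}}
\eeq
Both bounds already hold for quadratic costs.
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:converse}.\end{IEEEproof}

\section{A Matching Strategy}
In this section we rescale the costs so that $\nu=1$ and $\eta=\kappa$. The symbol $\Theta$ denotes the time constant of the class at hand.

\subsection{Multilevel Recursion}
Let $\Lambda=\exp\sqrt{\ln\kappa\,\ln\ln\kappa}\in[4,\kappa]$, $L=\lceil\ln\kappa/\ln\Lambda\rceil$, and $\lambda_j=\Lambda^j$. Let $\mathcal C_j$ be the set of functions $J(w)+\frac{\lambda_j-1}2\|w\|^2$ plus an affine term. They are $\lambda_j$-strongly convex. We write $\gap_\Phi(w)=\Phi(w)-\min\Phi$.

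For $j<L$, a {\em level-$j$ query} at a pair $(u,y)$ returns $\nabla J(u)-\nabla J(y)+\xi$. Conditionally on the past, the error must satisfy:
\beq
\E\|\xi\|^2\le\delta\,\lambda_j\big[\gap_\Phi(u)+\gap_\Phi(y)\big]+\varsigma\quad\text{for all }\Phi\in\mathcal C_j,\qquad\delta\dfz\frac1{1600}.
\label{eq:query}
\eeq
The constant $\varsigma$ accounts for rounding. Low levels are accurate, and the next lemma shows that they are seldom needed.

\begin{lemma}[Multilevel Solver]\label{lem:solver}
There is a procedure that, given $y$ and $\nabla\Phi(y)$ for some $\Phi\in\mathcal C_0$, returns a point $y^+$ with:
\beq
\boxed{\E\,\gap_\Phi(y^+)\le\tfrac12\gap_\Phi(y)+\kappa^C\varsigma}
\eeq
It follows a fixed schedule with at most $\Lambda^C\sqrt{\lambda_j}$ queries of level $j$. Every point $u$ that appears in a query satisfies $\E\|u-y\|^2\le\kappa^C(\gap_\Phi(y)+\varsigma)$.
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{app:solver}.\end{IEEEproof}

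\subsection{Randomized Queries over a Tree}
Fix a spanning tree and root it at a $p$-weighted centroid. For a tree link $e$, let $S_e$ be the subtree below $e$. By the choice of the root, every $S_e$ is light. Put $b(S)=\Theta\,r(S)\ge1$, where $r(S)$ is measured in the original graph.

For a level $j$, let $\vartheta=\sqrt{\lambda_j}/80$. For $\ell\ge1$, let $\mathcal P_\ell$ be the family of maximal subtrees $S_e$ with $b(S_e)\le2^{-\ell}\vartheta$. To every pair $(\ell,S)$ with $S\in\mathcal P_\ell$, attach an independent variable that is uniform on $\{0,2\}$. Let $\chi_k$ be the product of the variables whose set contains $k$. The root receives:
\beq
\sum_{k=1}^N\chi_k\,p_k\big(\nabla J_k(u)-\nabla J_k(y)\big).
\label{eq:estimator}
\eeq
Link $e$ is {\em used} only if $\chi_k\neq0$ for some $k\in S_e$.

\begin{lemma}[Tree Sampling]\label{lem:tree}
The estimate \eqref{eq:estimator} satisfies \eqref{eq:query} with $\delta/2$ in place of $\delta$ and with $\varsigma=0$. Moreover, $\chi_k\le\sqrt\kappa$, and link $e$ is used with probability at most $160\,b(S_e)/\sqrt{\lambda_j}$.
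\end{lemma}
\begin{IEEEproof}See Appendix~\ref{app:tree}.\end{IEEEproof}

The factors $\sqrt{\lambda_j}$ in the two lemmas cancel, so every level has the same bound on its load. It remains to quantize the messages and to draw the tree at random.

\begin{theorem}[Achievability]\label{th:achieve}
Let $\Xi=\ln^3(2N)\exp\big(C\sqrt{\ln\kappa\,\ln\ln\kappa}\big)$. For either class, every network, and every $M$, we have $\mathsf{MSD}_M(i)\le2\kappa\,(9/16)^{\lfloor i/(\Xi\Theta)\rfloor}$. In particular:
\beq
\boxed{\Elo_{\rm glob}\ge\frac1{2\,\Xi\,\Theta_{\rm glob}},\qquad\Elo_{\rm cvx}\ge\frac1{2\,\Xi\,\Theta_{\rm cvx}}}
\eeq
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:achieve}.\end{IEEEproof}

\subsection{Insights from Theorems~\ref{th:converse} and~\ref{th:achieve}}
Consider $n$ clusters of weight $p$, with independent Hessians of norm comparable to $\eta$. The spectrum of the aggregate Hessian has width of order $p\eta\sqrt n$. If the clusters are convex and of full rank, this spectrum is centered at a distance of order $p\eta n$ from zero, and the problem is well conditioned. A known concave term can shift its lower edge down to $\nu$. The effective condition number then becomes $p\kappa\sqrt n$, and a typical cluster must transmit in proportion to its square root. This is the factor $n^{1/4}$ in $\Gamma_4$. In all cases $\Theta_{\rm cvx}\le\Theta_{\rm glob}\le N^{1/4}\Theta_{\rm cvx}$.

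\section{Illustrative Examples}
\subsection{Role of the Topology}
Let $p_k=1/N$ and give every link the rate $r$. A light set has at least $2$ boundary links on a ring, $c\sqrt{|S|}$ on a square torus, and $N|S|/2$ on a complete graph. These bounds give the orders below. They are attained by an arc of half the ring in the first case, and by singletons in the other two.
\begin{center}
\begin{tabular}{|l|c|c|}
\hline
Topology&$r\,\Theta_{\rm cvx}$&$r\,\Theta_{\rm glob}$\\\hline
Ring&$\sqrt\kappa$&$\sqrt\kappa$\\
Square torus&$1+\sqrt\kappa/N^{1/2}$&$1+\sqrt\kappa/N^{1/4}$\\
Complete graph&$1/N+\sqrt\kappa/N^{3/2}$&$1/N+\sqrt\kappa/N^{5/4}$\\\hline
\end{tabular}
\end{center}
On a ring, the two classes have the same time constant. On a torus with $\kappa=N$, admitting non-convex agents multiplies the necessary traffic by $N^{1/4+o(1)}$ as $N$ grows.

\subsection{Joint Design of Topology and Rates}
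Let agent $1$ have the largest weight. Suppose that the graph and the rates can be chosen freely, subject to $\sum_er_e=r_{\rm tot}$. Then:
\beq
\boxed{\min\Theta_{\rm glob}\asymp\frac{N+\sqrt\kappa\,\big(\sum_{k\ge2}p_k^{2/5}\big)^{5/4}}{r_{\rm tot}},\qquad
\min\Theta_{\rm cvx}\asymp\frac{N+\sqrt\kappa\,\sum_{k\ge2}p_k^{1/2}}{r_{\rm tot}}}
\eeq
To prove the lower bounds, put $r_k=r(\{k\})$, so that $\sum_kr_k=2r_{\rm tot}$ and $r_{\min}\le2r_{\rm tot}/N$. The singletons $k\ge2$ are light. Hence $\sum_{k\ge2}\sqrt{p_k}\le2r_{\rm tot}\Gamma_\infty$ and, by H\"older's inequality,
\[
\sum_{k\ge2}p_k^{2/5}=\sum_{k\ge2}(p_k^2/r_k^4)^{1/5}\,r_k^{4/5}\le(2r_{\rm tot}\Gamma_4)^{4/5}.
\]
For the upper bounds, take a star centered at agent $1$. A set $S$ of leaves has $\sqrt{p(S)}/r(S)\le\max_{k\in S}\sqrt{p_k}/r_k$. A light set that contains the center has a ratio no larger than that of its complement. Thus $\Gamma_\infty=\max_{k\ge2}\sqrt{p_k}/r_k$ and $\Gamma_4^4\le2\sum_{k\ge2}p_k^2/r_k^4$. It now suffices to spread half of the budget uniformly, and the other half in proportion to $p_k^{2/5}$ or $p_k^{1/2}$, respectively.

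\subsection{Comparison with the ACTC Strategy}
The transient guaranteed in~\cite[Theorem~3]{ACTC} decays as $(1-\mu\zeta\nu)^{2i}$. Here $\mu$ is the step-size, $\zeta$ is the stability parameter, and $\mu\zeta<2/(\eta+\nu)$. The guaranteed exponent is therefore at most $5/\kappa$, whatever the bit-rate.

Consider a torus with a constant number of bits per coordinate and $\kappa\ge N$. Up to the factors in our theorems, the same traffic supports the exponent $N^{1/4}/\sqrt\kappa$, and no more. The larger exponent $\sqrt{N/\kappa}$ suggested by the theory for convex agents~\cite{He} is out of reach under the assumptions of~\cite{ACTC}.

\section{Conclusion}
We determined, up to subpolynomial factors, the fastest convergence that a bit budget allows on an arbitrary network. Requiring convexity only of the aggregate cost changes the governing quantity from a cut to a partition. It can raise the traffic by a factor $N^{1/4}$, and it changes the best allocation of rates.

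Three questions remain open. The first is whether the factor lost in the multilevel recursion can be made polylogarithmic. The second is the achievable exponent with one-way links or with hard limits on each iteration. The third is how the partition law combines with gradient noise when the minimizer drifts.

\appendices
\section{Collection of Useful Background Results}\label{app:background}
\subsection{Wishart Matrices}
We use the Marchenko--Pastur theorem and the convergence of the extreme eigenvalues to the edges of its support~\cite{BaiSilverstein}. They give A1 with probability tending to one for any fixed tolerance, so clipping can be ignored here. They also give, in probability,
\[
\tfrac1M\Tr(X-s(z))^{-1}\to g(z)\dfz\frac z{\sqrt\alpha-z},
\]
which is the root of $1/g=-s+\alpha/(1+g)$ that vanishes as $s\to-\infty$. Consequently:
\[
\tfrac1M\Tr[X(X-s(z))^{-1}]\to1+s(z)g(z)=n(\theta-\phi(z)),\qquad\tfrac1M\Tr H^{-2}\to\frac{g'(q)}{s'(q)}=\frac{g(q)^2}{1-q^2}.
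\]
If a bounded symmetric random matrix has an orthogonally invariant law, its quadratic form at a fixed unit vector differs from its normalized trace by $o(1)$ in mean. Applied to $H^{-2}$, this gives A3. Applied to $G(X-s(z))^{-1}G^\top$, where $G$ stacks the $G_k$, it gives A2 by summing over the $k$-th diagonal block. Uniformity in $z$ follows from equicontinuity. By the same invariance, $\E X_k$ is scalar and $\E x$ is parallel to $h$, with:
\beq
\E X_k=(\theta+o(1))I,\qquad\|\E x\|^2\to g(q)^2\|h\|^2=\frac{1-q^2}2.
\label{eq:prior}
\eeq

\subsection{Gaussian Concentration}
Let $F$ be a matrix function of $G_k$ that is $c_F$-Lipschitz in the Frobenius norm. For $\|U\|_F=1$, the variable $\langle U,F\rangle$ is sub-Gaussian with variance factor $c_F^2/M$~\cite{BLM}. By the variational formula for relative entropy, the mean $\E'$ under a law at relative entropy $\mathsf D$ from the Gaussian law satisfies:
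\beq
\|\E'F-\E F\|_F^2\le2c_F^2\,\mathsf D/M.
\label{eq:shift}
\eeq
Conditioning on an event of probability $\varpi$ gives $\mathsf D=\ln(1/\varpi)$.

Both $X_k$ and $K_k^{-1}$ have $c_F=O(1)$. Indeed, each is a diagonal block of an even Lipschitz function of $\left[\begin{smallmatrix}0&G_k\\G_k^\top&0\end{smallmatrix}\right]$, and a Lipschitz function keeps its constant when it acts on symmetric matrices in the Frobenius norm.

\subsection{Random Spanning Trees}
For every connected graph on $N$ vertices with positive link lengths, there is a random spanning tree in which the expected distance between the ends of each link is at most $C\ln^2(2N)$ times its length~\cite{ABN}. For any tree $\mathcal T$ and lengths $l_e$,
\[
\sum_{e\in\mathcal T}l_e\,r(S_e)=\sum_{e=\{k,k'\}}r_e\,\mathrm{dist}_{\mathcal T}(k,k').
\]
As observed in~\cite{Racke,AndersenFeige}, the minimax theorem then yields a random spanning tree such that:
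\beq
\E\big[1_{\{e\in\mathcal T\}}\,r(S_e)\big]\le C\ln^2(2N)\,r_e\quad\text{for every link }e.
\label{eq:racke}
\eeq

\section{Proof of Lemma~\ref{lem:regular}}\label{app:regular}
The prior satisfies R2 by Gaussian concentration. A bit from player $k$ changes only the posterior of $G_k$. After each original bit, and for as long as R2 fails for some $(F,u,v)$, the speaker announces whether $u^\top(F-\E_\Pi F)v$ is positive. No extra bit is sent once $\lfloor\sqrt M\rfloor$ have been used.

Let $Z$ be the sum of $\|\E_\Pi F-\E F\|_F^2$ over the $2n$ matrices $F$. It is a submartingale along the bits. An extra bit moves $u^\top(\E_\Pi F)v$ by more than $M^{-1/8}$ in mean absolute value, so it raises the conditional mean of $Z$ by at least $M^{-1/4}$. By \eqref{eq:shift}, the final value of $Z$ has mean at most $O(1/M)$ times the entropy of the transcript, which gives $\E Z=O(1)$. The expected number of extra bits is thus $O(M^{1/4})$, and the cap is reached with probability $o(1)$.

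There are at most $2^{B+\sqrt M+1}$ partial transcripts. Those with probability below $e^{-B-2M}$ are therefore reached with probability $o(1)$. Finally, by Doob's inequality, the martingale $\Prob_\Pi[\mathcal A^c]$ ever exceeds $\epsilon_M$ with probability at most $\epsilon_M$.\hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:cavity}}\label{app:cavity}
All expectations are under $\Prob_\Pi$. On $\mathcal A$ we have $K_S(z)R(z)-I=-\sum_{\ell\notin S}(X_\ell-\phi(z))R(z)$, and $\mathcal A^c$ contributes $o(1)$. It therefore suffices to show, for a fixed $\ell\notin S$, that:
\beq
\E|a^\top(X_\ell-\phi(z))R(z)v|=o(1).
\label{eq:single}
\eeq

{\em Integration by parts.} Let $\varrho=\|\E aa^\top\|^{1/2}+1/M=o(1)$. Let $Z$ be an independent matrix with the prior law of $G_\ell$, and set:
\[
Y=\sqrt{1-\varrho}\,G_\ell+\sqrt\varrho\,Z,\qquad Z'=\sqrt{1-\varrho}\,Z-\sqrt\varrho\,G_\ell,\qquad U=\E[Z'|Y].
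\]
The pair $(Y,Z')$ is a rotation of $(G_\ell,Z)$. By R1, its relative entropy from the product Gaussian law is $O(M)$. The chain rule and \eqref{eq:shift} give $\E\|U\|_F^2=O(1)$.

Let $F$ be a bounded $m\times M$ function of $Y$ and of the other players' matrices, Lipschitz in $Y$. Gaussian integration by parts gives $\E\langle Z,F\rangle=\frac{\sqrt\varrho}M\E\,\mathrm{div}_YF$. Since $Z=\sqrt\varrho\,Y+\sqrt{1-\varrho}\,Z'$, we obtain:
\beq
\E\Big[\langle Y,F\rangle-\frac1M\mathrm{div}_YF\Big]=-\sqrt{\frac{1-\varrho}\varrho}\;\E\langle U,F\rangle.
\label{eq:stein}
\eeq

{\em Test function.} Let $\widetilde X=Y^\top Y+\sum_{k\ne\ell}G_k^\top G_k$ and $\widetilde R=(\widetilde X-s(z))^{-1}$. Let $\chi$ be a Lipschitz function of the largest distance from an eigenvalue of $\widetilde X$ to $\mathcal I$. We take $\chi=1$ when this distance is below $\gamma^2/4$, and $\chi=0$ when it exceeds $\gamma^2/2$. On the support of $\chi$, both $\|Y\|$ and $\|\widetilde R\|$ are $O(1)$. Put:
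\[
f=a^\top(Y^\top Y-\phi(z))\widetilde Rv,\qquad F=\chi^2f\;Y\widetilde Rv\,a^\top.
\]
The scalar $\chi^2f$ is $O(1)$-Lipschitz in $Y$. From $d\widetilde R=-\widetilde R(dY^\top Y+Y^\top dY)\widetilde R$ we get:
\[
\mathrm{div}_Y(Y\widetilde Rv\,a^\top)=\big(m-\Tr\,Y\widetilde RY^\top\big)\,a^\top\widetilde Rv-v^\top\widetilde RY^\top Y\widetilde Ra.
\]
Hence the bracket in \eqref{eq:stein} equals:
\beq
\chi^2f^2+\chi^2f\Big(\phi(z)-\frac mM+\frac1M\Tr\,Y\widetilde RY^\top\Big)a^\top\widetilde Rv+O(1/M).
\label{eq:bracket}
\eeq
The event $\mathcal A\cap\{\|Z\|\le3\}$ has probability $1-o(1)$, and on it $\|Y-G_\ell\|=o(1)$. On this event $\chi=1$, the parenthesis in \eqref{eq:bracket} is $o(1)$ by A2, and $f$ is within $o(1)$ of the variable in \eqref{eq:single}. So the left side of \eqref{eq:stein} is $\E\chi^2f^2+o(1)$.

On the right side, $|\langle U,F\rangle|\le O(1)\|Ua\|$. Since $U$ and $a$ are independent,
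\[
\E\|Ua\|^2\le\|\E aa^\top\|\,\E\|U\|_F^2=O(\varrho^2).
\]
The right side is thus $O(\sqrt\varrho)$. It follows that $\E\chi^2f^2=o(1)$, which proves \eqref{eq:single}.\hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:flat}}\label{app:flat}
Expectations are again under $\Prob_\Pi$, and $\hat x=\E x$. The symbol $\approx$ means equality up to $o(1)$.

{\em Covariance.} Let $\widehat K_k=(\E K_k^{-1})^{-1}$, and let $u,v$ be unit vectors. Take $a=(K_k^{-1}-\widehat K_k^{-1})\widehat K_ku$. By R2, $\|\E aa^\top\|\approx0$ and $\E|a^\top v|\approx0$. Since $K_ka=(\widehat K_k-K_k)u$, Lemma~\ref{lem:cavity} gives $\E|u^\top(\widehat K_k-K_k)Rv|\approx0$.

The matrix $\widehat H=H+\sum_k(\widehat K_k-K_k)$ is deterministic, and $HR=I$ on $\mathcal A$. Summing over $k$, we find that $\E|u^\top(\widehat HR-I)v|\approx0$, uniformly in $u$ and $v$. In particular $\|\widehat H\,\E R-I\|\approx0$, so $\|\widehat H^{-1}\|=O(1)$. Replacing $u$ by $\widehat H^{-1}u$ and $v$ by $h$ gives $\E|u^\top(x-\widehat H^{-1}h)|\approx0$. As $x$ is bounded, $\|\E ee^\top\|\approx0$.

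{\em Knowledge of a coalition.} Take $a=\xi_S$. It is bounded, has zero mean, and satisfies $\E aa^\top\le\E ee^\top$. Let $v$ be a bounded function of $\{G_k\}_{k\in S}$. By Lemma~\ref{lem:cavity}, the function $z\mapsto\E\,a^\top K_S(z)R(z)v$ is within $o(1)$ of a constant at each point of $[1/2,q]$. Its second derivative is $O(1)$, so its first derivative at $q$ is $o(1)$. Now $dR/ds=R^2$ and $dK_S/ds=-\Omega$, where:
\[
\Omega=\frac{1-q^2|S|/n}{1-q^2}\ge\frac1{6\gamma}.
\]
With $\psi=RK_Sa$, we have therefore shown that $\E\,\psi^\top Rv\approx\Omega\,\E\,a^\top Rv$. We use this relation and Lemma~\ref{lem:cavity} as follows:
\begin{itemize}
\item $v=h$ gives $\E\,\psi^\top x\approx\Omega\,\E\|a\|^2$;
\item $v=K_Sa$ gives $\E\|\psi\|^2\approx\Omega\,\E\,a^\top K_SRa\approx\Omega\,\E\|a\|^2$;
\item the lemma alone gives $\E\,\psi^\top\hat x\approx\E\,a^\top\hat x=0$.
\end{itemize}
Hence $0\le\E\|e-\psi\|^2\approx V-\Omega\,\E\|a\|^2$, which is the first bound in \eqref{eq:flat}.

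{\em Energy.} Split the players into two sets $S_1,S_2$ of size at most $2n/3$. We have $\E e=0$, $Hx=1_{\mathcal A}h$, and $H-K_{S_1}-K_{S_2}$ is a constant scalar. Therefore:
\[
\E\,e^\top He\approx-\E\,e^\top H\hat x=-\sum_{S\in\{S_1,S_2\}}\E\,\xi_S^\top K_S\hat x.
\]
By Lemma~\ref{lem:cavity}, $\E\,\xi_S^\top K_S(\hat x+\xi_S)=\E\,\xi_S^\top K_SRh\approx\E\,\xi_S^\top h=0$. Thus $\E\,e^\top He\approx\sum_S\E\,\xi_S^\top K_S\xi_S$. The second bound in \eqref{eq:flat} follows from \eqref{eq:Hbounds} and the first.\hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:geometry}}\label{app:geometry}
Let $C_t=\E[d_td_t^\top|\mathcal F_{t-1}]$ and $Q=\sum_tC_t$, so that $\E\,\Tr\,Q\le1$. If the transcript at time $t-1$ is irregular, then $C_t=0$. Otherwise $\E[\sum_{t'\ge t}C_{t'}|\mathcal F_{t-1}]$ is bounded by the posterior covariance of $x$, whose norm is $o(1)$ by Lemma~\ref{lem:flat}. Hence:
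\beq
\E\|Q\|_F^2\le2\,\E\sum_t\Big\langle C_t,\sum_{t'\ge t}C_{t'}\Big\rangle=o(1).
\label{eq:Q}
\eeq

Let $z_t$ be a vector martingale with $\E\|z_B\|^4=O(1)$. The martingale $\sum_t\sigma_tz_{t-1}^\top d_t$ has second moment at most:
\beq
\E\sum_tz_{t-1}^\top C_tz_{t-1}\le\E\,z_B^\top Qz_B\le\big(\E\|z_B\|^4\,\E\|Q\|_F^2\big)^{1/2}=o(1).
\label{eq:cross}
\eeq
By Doob's inequality its running maximum is $o_P(1)$. Burkholder's inequality~\cite{Burkholder} states that a predictable transform with multipliers in $[-1,1]$ increases the $L^4$ norm of a Hilbert-valued martingale by a factor of at most $3$. We may thus take $z_t=D_t^{\sigma'}$. Expanding the inner product proves \eqref{eq:orth}.

If $k_t\ne k$, then $d_t$ is independent of $G_k$ given $\mathcal F_{t-1}$. By R2,
\[
\E\sum_{t:\,k_t\ne k}\big|d_t^\top\big(X_k-\E[X_k|\mathcal F_{t-1}]\big)d_t\big|\le M^{-1/8}.
\]
The matrix martingale $A_t=\E[X_k|\mathcal F_t]-\E X_k$ has $\|A_t\|\le5$, and $\E\|A_B\|_F^2=O(1)$ by \eqref{eq:shift}. So \eqref{eq:Q} gives:
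\[
\Big(\E\sum_t|d_t^\top A_{t-1}d_t|\Big)^2\le\E\sum_t\langle A_{t-1}^2,C_t\rangle\le\E\langle A_B^2,Q\rangle=o(1).
\]
Together with \eqref{eq:prior}, these two bounds prove \eqref{eq:diag}.

For \eqref{eq:fresh}, adjoin $G_k$ to the filtration. By the independence just noted, $\sigma_td_t$ is still a martingale difference with conditional covariance $\sigma_tC_t$. The cross terms are then covered by \eqref{eq:cross} with $z_t=(X_k-\theta)D_t^\sigma$, and the diagonal terms by \eqref{eq:diag}.

Finally, $V_\tau=\E[\|x\|^2|\mathcal F_\tau]-\|\hat x_\tau\|^2$. The prior covariance of $x$ has norm $o(1)$, so $\hat x_0^\top(\hat x_\tau-\hat x_0)=o_P(1)$. The first claim in \eqref{eq:stop} now follows from A3, \eqref{eq:prior}, and \eqref{eq:orth}. For the second, write:
\[
e_\tau^\top He_\tau=h^\top x-2\cdot1_{\mathcal A}\,h^\top\hat x_\tau+\hat x_\tau^\top H\hat x_\tau.
\]
Each term is within $o_P(1)$ of its posterior mean, by Lemma~\ref{lem:flat}, R1, and R2, respectively. The claim follows from \eqref{eq:flat}.\hfill$\blacksquare$

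\section{Proof of Theorem~\ref{th:broadcast}}\label{app:broadcast}
{\em Reduction.} Project $w$ onto the unit ball. By Markov's inequality, we can fix the randomness so that the two hypotheses hold with $3\beta$ and $3\epsilon$. Truncate the protocol at $B=\lceil12\beta M\rceil$ bits and apply Lemma~\ref{lem:regular}.

Let $\mathcal D$ be the event that the protocol ends within $B$ turns, all of them regular. Then $\Prob[\mathcal D]\ge3/4-o(1)$. On $\mathcal D$, the estimate depends only on the transcript and on $G_1$. By \eqref{eq:flat} with $S=\{1\}$, its posterior error is at least $V_B/2-o(1)$. Hence $\E[1_{\mathcal D}V_B]\le6\epsilon+o(1)$, and:
\beq
\Prob[V_B\le24\epsilon]\ge1/2-o(1).
\label{eq:success}
\eeq

{\em Epochs.} Put $\tau_0=0$. Let $\tau_j$ be the first $t>\tau_{j-1}$ with $y_t\le(1-960\gamma)\,y_{\tau_{j-1}}$. If there is no such $t$, put $\tau_j=B$ and call epoch $j$ incomplete. We consider the first
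\[
T=\left\lfloor\frac{\ln(1/(100\epsilon))}{44000\,\gamma}\right\rfloor\ge\frac c\gamma\ln\frac1\epsilon
\]
epochs. Since $T$ does not depend on $M$, Lemma~\ref{lem:geometry} applies to all of them at once. We work on $\mathcal A$, and omit additive $o_P(1)$ terms until the last step.

Let $\bar y=y_{\tau_{j-1}}$ and $\Delta_j=\hat x_{\tau_j}-\hat x_{\tau_{j-1}}=e_{\tau_{j-1}}-e_{\tau_j}$. In a complete epoch, \eqref{eq:stop} and \eqref{eq:orth} give:
\beq
\Delta_j^\top H\Delta_j\le240\sqrt\alpha\,\gamma\,\bar y,\qquad\|\Delta_j\|^2\ge960\,\gamma\,\bar y.
\label{eq:epoch}
\eeq
Let $d$ be the last increment of the epoch. By \eqref{eq:orth}, $\|\Delta_j-d\|^2\le960\gamma\bar y$. The speaker's own matrix is positive semidefinite, so \eqref{eq:diag} and \eqref{eq:stiff} give $d^\top Hd\ge\frac12\sqrt\alpha\|d\|^2$. On the other hand, \eqref{eq:Hbounds} and \eqref{eq:epoch} give $d^\top Hd\le2(240+5\cdot960)\sqrt\alpha\,\gamma\bar y$. Thus $\|d\|^2\le20160\,\gamma\bar y$.

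Whether or not the epoch is complete, we conclude that $y_{\tau_j}\ge(1-22000\gamma)\bar y\ge e^{-44000\gamma}\bar y$. Since $y_0\ge1/3$, this yields $y_{\tau_T}\ge33\epsilon$. On the event in \eqref{eq:success} we have $y_B\le24\epsilon$. So, with probability at least $1/2-o(1)$, all $T$ epochs are complete and the norms $\|\Delta_j\|$ are bounded away from zero. We continue on this event.

{\em Forced correlations.} Let $\Delta_{jk}$ be the sum of the increments of epoch $j$ in which player $k$ speaks, and put:
\[
v_{jk}=\frac{\Delta_{jk}}{\|\Delta_j\|},\qquad u_{jk}=\frac{\Delta_j-\Delta_{jk}}{\|\Delta_j\|}.
\]
By \eqref{eq:orth}, $v_{jk}$ is orthogonal to every $u_{j'k}$, and to $v_{j'k}$ for $j'\ne j$. Moreover, $\sum_k\|v_{jk}\|^2=1$ and $\|u_{jk}\|^2=1-\|v_{jk}\|^2$. By \eqref{eq:fresh}, $u_{jk}^\top X_ku_{jk}=\theta\|u_{jk}\|^2$. Then \eqref{eq:epoch} implies:
\[
\frac{\sqrt\alpha}4\ge\sum_k(u_{jk}+v_{jk})^\top X_k(u_{jk}+v_{jk})-s\ge(n-1)\theta-s+2\sum_ku_{jk}^\top X_kv_{jk}.
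\]
In view of \eqref{eq:stiff}, $-\sum_ku_{jk}^\top X_kv_{jk}\ge\sqrt\alpha/8$ for every $j$.

{\em Change of measure.} Let $\varkappa=\sqrt\alpha/(8\theta)$ and $W_k=I+\varkappa\sum_ju_{jk}v_{jk}^\top$. These matrices are functions of the transcript; we set $W_k=I$ if they are undefined. By orthogonality, $\det W_k=\det(I_T+\varkappa[v_{jk}^\top u_{j'k}]_{j,j'})=1$, and:
\beq
\frac12\sum_k\big(\|G_k\|_F^2-\|G_kW_k\|_F^2\big)\ge T\Big(\frac{\varkappa\sqrt\alpha}8-\frac{\varkappa^2\theta}2\Big)=\frac{nT}{128}.
\label{eq:gain}
\eeq
For {\em fixed} matrices $W_k$, the quantity
\[
\mathcal L=\prod_k|\det W_k|^m\exp\Big\{\frac M2\big(\|G_k\|_F^2-\|G_kW_k\|_F^2\big)\Big\}
\]
is a Gaussian likelihood ratio, or zero. Its prior mean is at most one. By Markov's inequality and a union bound over the transcripts, with probability $1-o(1)$ the realized transcript has $\mathcal L\le2^{B+2\sqrt M}$. Yet \eqref{eq:gain} shows that $\frac1M\ln\mathcal L\ge nT/128-o(1)$ with probability at least $1/2-o(1)$. Therefore $12\beta\ln2\ge nT/128$.\hfill$\blacksquare$

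\section{Proof of Theorem~\ref{th:converse}}\label{app:converse}
{\em Minimum cut.} Fix a proper set $S$ and an agent $k\in S$. Let $J_k(w)=\frac\nu2\|w-z\|^2$, with $z$ uniform on the unit ball, and let all other costs be $\frac\nu2\|w\|^2$. Then $w^\star=p_kz$ has differential entropy $\frac M2\ln(2\pi ep_k^2/M)-o(M)$. An estimate with mean-square error $\epsilon$ leaves a conditional entropy of at most $\frac M2\ln(2\pi e\epsilon/M)$. An agent outside $S$ learns about $z$ only through the cut. Hence $i\,r(S)\ln2\ge\frac12\ln(p_k^2/\epsilon)-o(1)$, and in both classes:
\beq
\Eup\le2\,r_{\min}.
\label{eq:mincut}
\eeq

{\em Clusters.} Let $S_1,\ldots,S_n$ be $n\ge2$ disjoint sets with $p(S_j)\ge p_0$ and $r(S_j)\le r_0$. Put $\gamma^2=12/(p_0\kappa\sqrt\alpha)$, and suppose first that $\gamma\le10^{-5}$. Give every agent of $S_j$ the cost:
\[
\frac{p_0}{p(S_j)}\,\frac\eta6\,\Big[\frac12w^\top\Big(X_j-\frac sn\Big)w-\frac1nh^\top w\Big],
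\]
and give the remaining agents zero cost. Since $|s|\le n$ and $\|h\|\le n$, Assumption~\ref{as:smooth} holds. The aggregate Hessian is $p_0\eta H/6$. On $\mathcal A$, Assumption~\ref{as:global} holds by \eqref{eq:Hbounds}, with $w^\star=x$. When $\alpha=1$ we have $s<0$, and all the costs are convex.

Let player $j$ simulate $S_j$ and write on the board every word that leaves $S_j$. The agents outside the clusters hold no private data, so everyone can simulate them. This turns a strategy with budget $i$ into a broadcast protocol with $\beta=i\,n\,r_0$. Theorem~\ref{th:broadcast} gives $\Eup\le C\gamma r_0$. If $\gamma>10^{-5}$, the same bound follows from \eqref{eq:mincut}. In all cases:
\beq
\Eup\;\alpha^{1/4}\sqrt{p_0\kappa}\le C\,r_0,
\label{eq:clusters}
\eeq
where $\alpha=1$ is allowed in both classes and $\alpha=n$ in the global class.

Applying \eqref{eq:clusters} with $\alpha=1$ to a light set and its complement gives $\Eup\sqrt\kappa\,\Gamma_\infty\le C$. With \eqref{eq:mincut}, this proves the convex bound. It also extends \eqref{eq:clusters} to a single light set, with $\alpha=n=1$.

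{\em Summation.} Let $\mathcal P$ attain $\Gamma_4$. Its sets of weight at most $1/(N\kappa)$ contribute at most $r_{\min}^{-4}$ to $\kappa^2\Gamma_4^4$. The others fall into at most $C\ln(N\kappa)$ groups with weights in $[p_0,2p_0)$. Order each group by increasing $r(S)$. By \eqref{eq:clusters} with $\alpha=n$, the $n$-th set of a group satisfies $\Eup^4\kappa^2p(S)^2/r(S)^4\le C/n$. Summing over $n$ and over the groups, and using \eqref{eq:mincut}, we obtain $\Eup^4\kappa^2\Gamma_4^4\le C\ln^2(N\kappa)$.\hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:solver}}\label{app:solver}
A point $y$ and a vector $g$ determine, up to a constant, one function $\Phi\in\mathcal C_j$ with $\nabla\Phi(y)=g$. By downward induction on $j$, we construct a procedure $\mathsf S_j(y,g)$ whose output $y^+$ satisfies:
\beq
\E\,\gap_\Phi(y^+)\le\tfrac12\gap_\Phi(y)+\varsigma_j,\qquad\varsigma_j\dfz(512\Lambda)^{L-j}\varsigma.
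\label{eq:induction}
\eeq
For $j=L$, the function $\Phi$ is $2\lambda_L$-smooth, and $y^+=y-g/(2\lambda_L)$ suffices.

{\em The procedure.} Let $j<L$ and $a=\Lambda^{-1/2}$. Start from $x=z=y$ and repeat the following three steps $\lceil9/a\rceil$ times.
\begin{enumerate}
\item Put $o=(x+az)/(1+a)$ and $\Psi(w)=\Phi(w)+\frac{\lambda_{j+1}-\lambda_j}2\|w-o\|^2$, so that $\Psi\in\mathcal C_{j+1}$.
\item Put $u=x$. Repeat the following $n_0$ times, where $n_0$ is the least integer with $3(3/4)^{n_0}\le\delta a^2$. Make a level-$j$ query at $(u,y)$. Add $g$ and the gradients of the known quadratic terms to form $\nabla\Psi(u)+\xi$. Replace $u$ by $\mathsf S_{j+1}(u,\nabla\Psi(u)+\xi)$.
\item Replace $(x,z)$ by $(x^+,z^+)=(u,\;x+(u-x)/a)$.
\end{enumerate}
The output is the final $x$.

{\em Outer step.} Place the origin at the minimizer of $\Phi$ and let $\min\Phi=0$. Put $\mathcal E=\Phi(x)+\frac{\lambda_j}2\|z\|^2$. Let $\bar x$ minimize $\Psi$, and let $\bar z=x+(\bar x-x)/a$. At the point $w=(1-a)x$, strong convexity and Jensen's inequality give:
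\begin{align*}
\Psi(w)&\ge\Psi(\bar x)+\tfrac{\lambda_{j+1}}2\|w-\bar x\|^2=\Psi(\bar x)+\tfrac{\lambda_j}2\|\bar z\|^2,\\
\Phi(w)&\le(1-a)\Phi(x)-\tfrac{\lambda_j}2a(1-a)\|x\|^2,\\
\tfrac{\lambda_{j+1}-\lambda_j}2\|w-o\|^2&=\tfrac{\lambda_j}2(1-a^2)\Big\|\frac{ax+z}{1+a}\Big\|^2\le\tfrac{\lambda_j}2(1-a)\big(a\|x\|^2+\|z\|^2\big).
\end{align*}
Together they yield $\Psi(\bar x)+\frac{\lambda_j}2\|\bar z\|^2\le(1-a)\mathcal E$. We also have $\Phi(x^+)\le\Psi(\bar x)+\gap_\Psi(x^+)$ and $\frac{\lambda_j}2\|z^+-\bar z\|^2\le\gap_\Psi(x^+)$. Young's inequality with parameter $a/2$ then gives:
\beq
\mathcal E^+\le(1-a/2)\,\mathcal E+(4/a)\,\gap_\Psi(x^+).
\label{eq:outer}
\eeq
Moreover, for every $u$:
\beq
\gap_\Psi(x)\le\Phi(x)+\tfrac{\lambda_j}2\|x-z\|^2\le3\mathcal E,\qquad\Phi(u)\le\gap_\Psi(u)+\mathcal E.
\label{eq:warm}
\eeq

{\em Inner step.} The call to $\mathsf S_{j+1}$ acts on $\Psi'(w)=\Psi(w)+\xi^\top w$. By strong convexity,
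\[
\gap_{\Psi'}(u)\le\gap_\Psi(u)+\xi^\top(u-\bar x)+\frac{\|\xi\|^2}{2\lambda_{j+1}}.
\]
Since $\|u-\bar x\|^2\le2\,\gap_\Psi(u)/\lambda_{j+1}$, and the roles of $\Psi$ and $\Psi'$ can be exchanged, we get:
\beq
\Big|\sqrt{\gap_{\Psi'}(u)}-\sqrt{\gap_\Psi(u)}\Big|\le\frac{\|\xi\|}{\sqrt{2\lambda_{j+1}}}.
\label{eq:tilt}
\eeq
Each gap is thus at most $7/6$ times the other, plus $7\|\xi\|^2/(2\lambda_{j+1})$. We apply this before and after the call, and use the induction hypothesis, \eqref{eq:query}, and \eqref{eq:warm}:
\begin{align*}
\E\,\gap_\Psi(u^+)&\le\tfrac{49}{72}\gap_\Psi(u)+6\,\E\|\xi\|^2/\lambda_{j+1}+\tfrac76\varsigma_{j+1}\\
&\le\tfrac34\gap_\Psi(u)+6\delta a^2\big(\mathcal E+\Phi(y)\big)+8\varsigma_{j+1}.
\end{align*}
After $n_0$ repetitions, $\E\,\gap_\Psi(x^+)\le25\delta a^2(\mathcal E+\Phi(y))+32\varsigma_{j+1}$. Substituting into \eqref{eq:outer}:
\[
\E\,\mathcal E^+\le(1-a/4)\,\mathcal E+\frac a{16}\Phi(y)+\frac{128}a\varsigma_{j+1}.
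\]
Initially $\mathcal E\le2\Phi(y)$. At the end, $\E\,\mathcal E\le(2e^{-9/4}+1/4)\Phi(y)+512\Lambda\varsigma_{j+1}$, which proves \eqref{eq:induction}. Note that $\varsigma_0\le\kappa^C\varsigma$.

{\em Counts and moments.} The number of level-$j$ queries is at most $(C\sqrt\Lambda\ln\Lambda)^{j+1}\le\sqrt{\lambda_j}\sqrt\Lambda\,(C\ln\Lambda)^L$. By the choice of $\Lambda$, this is at most $\Lambda^C\sqrt{\lambda_j}$.

The recursions above also bound the means of $\mathcal E$, $\gap_\Psi(u)$, $\Phi(u)$, and $\gap_{\Psi'}(u)$ by $C(\Phi(y)+\varsigma_j)$ at all times. By strong convexity, the same holds for $\|u-y\|^2$. Iterating over the $L$ levels, and using $C^L\le\kappa^{C}$, gives the last claim.\hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:tree}}\label{app:tree}
The members of $\mathcal P_\ell$ are disjoint and light. Each lies inside exactly one member of every earlier family. Write $J_S=\sum_{k\in S}p_kJ_k$. Revealing the random variables one family at a time shows that \eqref{eq:estimator} is unbiased, with variance:
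\beq
\sum_{\ell\ge1}2^{\ell-1}\sum_{S\in\mathcal P_\ell}\|\nabla J_S(u)-\nabla J_S(y)\|^2.
\label{eq:variance}
\eeq
Fix $\Phi\in\mathcal C_j$ and let $\mathcal G=\gap_\Phi(u)+\gap_\Phi(y)$.

{\em Global class.} Since $\Theta\ge\sqrt\kappa\,\Gamma_4$, we have $\sum_{S\in\mathcal P_\ell}\kappa^2p(S)^2\le(2^{-\ell}\vartheta)^4$. The gradient of $J_S$ is $\kappa p(S)$-Lipschitz, and $\|u-y\|^2\le4\mathcal G/\lambda_j$. So \eqref{eq:variance} is at most $\vartheta^4\mathcal G/\lambda_j\le2\vartheta^2\mathcal G$.

{\em Convex class.} Let $\mathsf B_S(u)$ be the Bregman divergence of $J_S$ between $u$ and the minimizer of $\Phi$. As $J_S$ is convex and $\kappa p(S)$-smooth,
\[
\|\nabla J_S(u)-\nabla J_S(y)\|^2\le4\kappa p(S)\big[\mathsf B_S(u)+\mathsf B_S(y)\big].
\]
All terms of $\Phi$ are convex, so $\sum_{S\in\mathcal P_\ell}\mathsf B_S\le\gap_\Phi$. Since $\Theta\ge\sqrt\kappa\,\Gamma_\infty$, we have $\kappa p(S)\le4^{-\ell}\vartheta^2$ on $\mathcal P_\ell$. Again \eqref{eq:variance} is at most $2\vartheta^2\mathcal G$.

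In both classes $2\vartheta^2=\delta\lambda_j/2$, as required. Because $b(S)\ge1$, the family $\mathcal P_\ell$ is empty when $2^\ell>\vartheta$. Hence $\chi_k\le\max\{1,\vartheta\}\le\sqrt\kappa$. Finally, $S_e$ lies inside a member of $\mathcal P_\ell$ for every $\ell\le\log_2(\vartheta/b(S_e))$. Link $e$ is used only if all the corresponding variables are nonzero, which has probability at most $2b(S_e)/\vartheta$.\hfill$\blacksquare$

\section{Proof of Theorem~\ref{th:achieve}}\label{app:achieve}
Draw a tree according to \eqref{eq:racke}. The strategy runs in phases $t=0,1,\ldots$. At the start of phase $t$, all agents know a point $w_t$, with $w_0=0$. Let $\varepsilon_t=(3/4)^t(N\kappa)^{-C_0}$, where $C_0$ is a large universal constant. Let $[v]$ be the point of the lattice $(\varepsilon_t/\sqrt M)\mathbb Z^M$ nearest to $v$, so that $\|[v]-v\|\le\varepsilon_t/2$.

An integer $z$ has a prefix-free description with $C\ln(2+z^2)$ bits. By concavity, a lattice point $v$ then costs at most $CM\ln(2+\|v\|^2/\varepsilon_t^2)$ bits. Lattice points are added exactly on their way to the root. A phase has three steps.
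\begin{enumerate}
\item Agent $k$ keeps a vector $g_k$, initially zero. It sends $[p_k\nabla J_k(w_t)-g_k]$ toward the root and adds this vector to $g_k$. The root thus knows $g=\sum_kg_k$, with $\|g-\nabla J(w_t)\|\le N\varepsilon_t$.
\item The root runs the procedure of Lemma~\ref{lem:solver} from $(w_t,g)$. For a query at $(u,y)$, fresh multipliers $\chi_k$ are drawn from the shared randomness. The root sends $[u-w_t]$ and $[y-w_t]$ down the used links. The agents evaluate their terms of \eqref{eq:estimator} at the rounded points, round them, and return the sum.
\item With $y^+$ the output, the root broadcasts $[y^+-w_t]$, and all agents set $w_{t+1}=w_t+[y^+-w_t]$.
\end{enumerate}

{\em Accuracy.} Rounding changes \eqref{eq:estimator} by at most $(\kappa^{3/2}+N)\varepsilon_t$. By Lemma~\ref{lem:tree}, condition \eqref{eq:query} holds with $\varsigma=2(\kappa^{3/2}+N)^2\varepsilon_t^2$. The error in $g$ is a linear tilt of $J$, which is controlled as in \eqref{eq:tilt}. The function $\sqrt{\gap_J}$ is $\sqrt{\kappa/2}$-Lipschitz. Lemma~\ref{lem:solver} therefore gives:
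\[
\sqrt{\E\,\gap_J(w_{t+1})}\le\sqrt{\tfrac12\E\,\gap_J(w_t)}+(N\kappa)^C\varepsilon_t,
\]
where $C$ does not depend on $C_0$. Since $\gap_J(0)\le\kappa/2$ and $1/\sqrt2<3/4$, a large $C_0$ yields $\E\,\gap_J(w_t)\le\kappa(9/16)^t$. Hence $\E\|w_t-w^\star\|^2\le2\kappa(9/16)^t$.

{\em Traffic.} The messages of a query have norm at most $(N\kappa)^C(\|u-w_t\|+\|y-w_t\|+\varepsilon_t)$. This bound is independent of the multipliers drawn for that query. By Lemma~\ref{lem:solver}, its second moment is at most $(N\kappa)^C\varepsilon_t^2$, where $C$ now depends on $C_0$. The same moment bound holds in steps 1 and 3, by smoothness and, for $t=0$, by Assumption~\ref{as:smooth}. By Jensen's inequality, each use of a link costs at most $CM\ln(N\kappa)$ bits on average.

By Lemmas~\ref{lem:solver} and~\ref{lem:tree}, a tree link $e$ is used on average at most $2+160L\Lambda^Cb(S_e)$ times per phase. Recall that $b(S_e)=\Theta\,r(S_e)\ge1$. Averaging over the tree with \eqref{eq:racke}, a phase puts at most $M\,\Xi\,\Theta\,r_e$ bits on link $e$ in expectation. A budget $i$ therefore allows $\lfloor i/(\Xi\Theta)\rfloor$ phases. Since $\ln(16/9)>1/2$, the bounds on $\Elo$ follow.\hfill$\blacksquare$

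\end{document}
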